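# Accuracy of SPSA estimates: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vakhitov and Granichin stated a convergence theorem for three Simultaneous Perturbation Stochastic Approximation (SPSA) algorithms. It assumes Lipschitz gradients, a drift condition in $l_\rho$, $1<\rho\le2$, and noise that has finite moments of order $\rho$ and is almost uncorrelated with the trial perturbation. We give a short self-contained proof of all four of its statements, with the original constants. The printed theorem is false when read literally, so we correct three misprints and assume explicitly the two properties of the projection that the original proof uses. Counterexamples show that each of the three corrections is necessary and that the projection cannot be arbitrary.

**Key–Words:** Stochastic approximation, SPSA, Heavy-tailed noise, Lyapunov function

## 1 Introduction

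A controller working under uncertainty often has to tune its parameters from noisy values of a cost, without access to the gradient. SPSA algorithms do this with one or two measurements per step, taken along a random direction. The uncertainty has two sources: the randomness $w_n$ of the object, and a measurement noise $v_n$ that need not be centered or independent in time.

Vakhitov and Granichin [1] studied the moments of order $\rho\in(1,2]$ of the estimation error for three such algorithms, extending the results of [2, 3] on two of them. Their proof follows Polyak's Lyapunov function method [4]. It applies the mean value theorem to the Lyapunov function and tracks the signs of the coordinates. It then expands the measurements at intermediate points and bounds the moment of a step by two separate chains of inequalities. The four conclusions are drawn from a theorem in [5].

The proof below keeps the Lyapunov function of [1] and simplifies the rest.

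- Each algorithm measures a single random function $H$ with a Lipschitz gradient. One Taylor bound for $H$ gives both the bias and the moment of a step, for all three algorithms at once.
- Comparing a step with the opposite step removes the intermediate points and the signs.
- The conclusions follow from a scalar recursion and one stopping time. No convergence theorem for martingales or for stochastic approximation is used.

These devices have earlier sources. The comparison of opposite steps is the argument of von Bahr and Esseen [6], based on Clarkson's inequality. The stopping argument is Lenglart's [7], and the treatment of the scalar recursion is classical [4]. One-point and two-point gradient estimates are described jointly through bias and variance in [8], and the martingale convergence theorem is also avoided in [9]. Our contribution is the reduction to $H$, the resulting short derivation of the constants of [1], and the corrections.

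Stochastic approximation with infinite variance goes back to Krasulina [10]. Later work gives moment bounds [11, 12] and almost sure convergence [13], and [11, Lemma 8] is inequality (7) below with the constant 4. Those results assume unbiased observations of the gradient or operator, so they do not contain the theorem considered here. We know of no proof of it for all three algorithms other than the one in [1].

## 2 Problem statement and SPSA algorithms

Let $F:\mathbb R^q\times\mathbb R^p\to\mathbb R$ be differentiable in its first argument. A measurement at a chosen point $x_n$ returns
$$y_n=F(x_n,w_n)+v_n,$$
where the $w_n$ have a common unknown distribution.

**Problem.** Estimate the minimum point $\theta$ of $f(x)=\mathrm E_wF(x,w)$ from the measurements.

Fix $\hat\theta_0\in\mathbb R^q$ and positive sequences $\alpha_n,\beta_n\to0$. The trial perturbations $\Delta_n\in\mathbb R^q$ are random, and the values $K_n=\mathcal K_n(\Delta_n)\in\mathbb R^q$ of the kernels satisfy
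$$\mathrm EK_n=0,\qquad \mathrm E\{K_n\Delta_n^{\mathrm T}\}=\mathrm I.\tag{1}$$
All three algorithms have the form
$$\hat\theta_n=\mathcal P_n\Big(\hat\theta_{n-1}-\frac{\alpha_n}{\beta_n}K_n\bar y_n\Big).\tag{2}$$

**Algorithm I** [14, 5]. Measure at $x_n=\hat\theta_{n-1}+\beta_n\Delta_n$ and put $\bar y_n=y_n$. Here $\mathcal P_n$ is a projection onto a bounded closed convex set $\Theta_n$.

**Algorithm II** [5, 15]. Measure at $x_{2n}=\hat\theta_{n-1}+\beta_n\Delta_n$ and $x_{2n-1}=\hat\theta_{n-1}-\beta_n\Delta_n$, and put $\bar y_n=\kappa(y_{2n}-y_{2n-1})$ with $\kappa=\frac12$. Here $\mathcal P_n$ is the identity.

**Algorithm III** [16]. Proceed as in II, but with $x_{2n-1}=\hat\theta_{n-1}$ and $\kappa=1$.

In [1] these algorithms are numbered (8), (5) and (6), respectively.

## 3 Main conditions

Fix $\rho\in(1,2]$. Write $\|\cdot\|$ for the $l_\rho$ norm, $\|\cdot\|_*$ for the dual $l_{\rho/(\rho-1)}$ norm, and $(\cdot,\cdot)$ for the scalar product. Put
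$$V(x)=\|x-\theta\|^\rho,\qquad \Gamma(w)=\|\nabla_xF(\theta,w)\|,\qquad \mathcal F_n=\sigma(\hat\theta_0,\dots,\hat\theta_n).$$
For algorithm I let $\bar w_n=w_n$, $\bar v_n=v_n$ and $F_w=\mathrm E_w|F(\theta,w)|^\rho$. For II and III let $\bar w_n=(w_{2n},w_{2n-1})$, $\bar v_n=\kappa(v_{2n}-v_{2n-1})$ and
$$F_w=\kappa^\rho\sup_{n,x}\mathrm E|F(x,w_{2n})-F(x,w_{2n-1})|^\rho.$$
This is the constant of [1] when $w_{2n}$ and $w_{2n-1}$ are independent, as the definition there presupposes.

**(A)** The minimum point $\theta$ is unique, and for some $\mu>0$ we have $(\nabla V(x),\nabla f(x))\ge\rho\mu V(x)$ for all $x$.

**(B)** For some $M>0$ we have $\|\nabla_xF(x,w)-\nabla_xF(y,w)\|\le M\|x-y\|$ for all $x,y,w$.

**(C)** Locally uniformly in $x$, $\|\nabla_xF(x,w)\|$ is bounded by an integrable function of $w$. Hence $\nabla f(x)=\mathrm E_w\nabla_xF(x,w)$.

**(D)** The constants $\bar K=F_w\sup_n\mathrm E\|K_n\|^\rho$ and $\tilde K=\sup_n\mathrm E\{\|K_n\|\,\|\Delta_n\|\,\|\Delta_n\|_*\}$ are finite.

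**(E)** For all $n$, $\ \|\mathrm E\{K_n\bar v_n\mid\mathcal F_{n-1}\}\|\le C_{\Delta v}\beta_n^2$ and $\mathrm E\|K_n\bar v_n\|^\rho\le\sigma_n^\rho$.

**(P)** For algorithm I, $V(\mathcal P_nx)\le V(x)$ for all $x$, and $\|\hat\theta_{n-1}-\theta\|_*\le d_n$ for some numbers $d_n$. For II and III nothing is required, and we put $d_n=0$.

In [1], $d_n$ is the diameter of $\Theta_n$ in the norm $\|\cdot\|_*$. Notes 1–4 compare our statement with the printed one.

## 4 Convergence of the sequence of estimates

Put $L_n=d_n/\beta_n+\|\Delta_n\|_*$. The following constants are those of [1], and all are assumed finite:
$$\begin{aligned}
c&=M\tilde K+C_{\Delta v},\qquad \nu_n=2\rho\,\alpha_n^\rho\beta_n^{-\rho},\\
\delta_n&=2^{3\rho-2}\rho\,\alpha_n^{\rho-1}\,\mathrm E\{\|K_n\|^\rho L_n^\rho\},\qquad \psi_n=\alpha_n\delta_n\,\mathrm E_w\Gamma(w)^\rho,\\
\eta_n&=2^{3\rho-2}\rho\,(\alpha_n\beta_nM)^\rho\,\mathrm E\{\|K_n\|^\rho\|\Delta_n\|^\rho L_n^\rho\},\\
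\chi_n&=\eta_n+2^{1-\rho}\psi_n\ \text{ for I},\qquad \chi_n=2^{1-\rho}\eta_n+\psi_n\ \text{ for II, III},\\
\gamma_n&=\alpha_n\big(\rho\mu-(\rho-1)c\beta_n-\delta_nM^\rho\big),\\
\phi_n&=\alpha_n\beta_nc+2^{\rho-1}\bar K\nu_n+\chi_n.
\end{aligned}$$
Let $\mu_0>0$ be arbitrary, and set
$$\mu_n=\frac{\phi_n+\nu_n\sigma_n^\rho}{\gamma_n}\quad(n\ge1),\qquad z_n=\Big(1-\frac{\mu_{n+1}}{\mu_n}\Big)\frac1{\gamma_{n+1}}\quad(n\ge0).$$

**Theorem 1.** *Let $\rho\in(1,2]$, and assume (1), (A)–(E) and (P). Suppose that $\Delta_n$, $\bar w_n$ and $\{\bar v_k,\bar w_k,\Delta_k\}_{k<n}$ are mutually independent for each $n$, and that*
$$0<\gamma_n<1,\qquad \sum_n\gamma_n=\infty,\qquad \mu_n\to0.$$
*Then, for each of the algorithms I–III:*

1) *$\mathrm EV(\hat\theta_n)\to0$.*

2) *If $\liminf z_n>1$, then $\mathrm EV(\hat\theta_n)=\mathcal O\big(\prod_{i=1}^n(1-\gamma_i)\big)$.*

3) *If $z_n\ge z>1$ for all $n\ge0$, then*
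$$\mathrm EV(\hat\theta_n)\le\Big(V(\hat\theta_0)+\frac{\mu_0}{z-1}\Big)\prod_{i=1}^n(1-\gamma_i).$$

4) *If $\sum_n\big(\phi_n+\nu_n\mathrm E\{\|K_n\bar v_n\|^\rho\mid\mathcal F_{n-1}\}\big)<\infty$ a.s., then $\hat\theta_n\to\theta$ a.s., and for all $\varepsilon>0$ and $n_0\ge0$*
$$\mathrm P\{V(\hat\theta_n)\le\varepsilon\ \ \forall n\ge n_0\}\ge1-\frac{\mathrm EV(\hat\theta_{n_0})+\sum_{n>n_0}(\phi_n+\nu_n\sigma_n^\rho)}{\varepsilon}.$$

The proof is in Section 5 and does not use the notes.

**Note 1 (conventions).** The products in [1] run from $0$ to $n-1$, although there is no step $0$. Our bounds imply the printed ones with $\gamma_0=0$, and in 2) with any $\gamma_0<1$.

The printed range $0\le\gamma_n\le1$ is no wider than ours. The definition of $\mu_n$ requires $\gamma_n\ne0$, and $\gamma_n<1$ is automatic. Indeed, (A), (B) and $\nabla f(\theta)=0$ give $\mu\le M$, while (1) gives $\mathrm E\{\|K_n\|L_n\}\ge\mathrm E(K_n,\Delta_n)=q$. So $\gamma_n<\rho t-t^\rho\le\rho-1$, where $t=\alpha_nM$.

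**Note 2 (three misprints).** The printed theorem differs from ours as follows.

- (a) Its condition (A) has $\mu$ in place of $\rho\mu$. Our form is the one needed for [1, eq. (13)], and it agrees with condition (A′) there.
- (b) Its condition (E) has the first norm raised to the power $\rho$. Our form is the one used in [1, eq. (11)].
- (c) Its statement 2) has $\limsup$ in place of $\liminf$.

Each printed version, on its own, makes the theorem false. Take algorithm II with $q=1$, $F(x,w)=x^2/2$, $\hat\theta_0=1$ and independent equiprobable signs $K_n=\Delta_n=\pm1$. Let $\beta_n=1/(n+N)$ with $N$ large, $\alpha_n=a\beta_n$, and $\bar v_n=-\beta_ne_n\Delta_n$, where $e_n\in[0,1]$ is nonincreasing. Then
$$\hat\theta_n=(1-\alpha_n)\hat\theta_{n-1}+\alpha_ne_n\ge e_n.$$
Take $M=C_{\Delta v}=1$ and $\sigma_n^\rho=\beta_n^2$. Since $\bar K=\psi_n=0$, there are positive constants $c_i$ with
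$$\mu_n=\beta_n\,\frac{c_1+c_2\beta_n^{2\rho-2}}{\rho\mu-c_3\beta_n-c_4\beta_n^{\rho-1}}.$$
Thus $\mu_n\to0$, $z_n\to1/(a\rho\mu)$ and $\prod_{i\le n}(1-\gamma_i)=n^{-a\rho\mu+o(1)}$.

For (a), the printed condition allows $\mu=\rho$. With $e_n=0$ and $a<\rho^{-2}$ we get $V(\hat\theta_n)=n^{-a\rho+o(1)}$, contrary to 2).

For (b), take $\mu=1$. The printed condition allows $e_n=\beta_n^{2/\rho-1}$, so $V(\hat\theta_n)\ge\beta_n^{2-\rho}$. This contradicts 2) when $2-\rho<a\rho<1$. For $\rho=2$ it also contradicts 1).

For (c), take $\mu=1$, $a=2$ and $e_n=\beta_n$, and change $\sigma_n^\rho$ to $(2+(-1)^n)\beta_n^2$. Then $z_n\to\infty$ along even $n$. But $V(\hat\theta_n)\ge\beta_n^\rho$, while the product is $n^{-2\rho+o(1)}$.

**Note 3 (when (P) holds).** The proof in [1] uses both inequalities of (P). For the Euclidean projection with $\theta\in\Theta_n$, the first holds if $\rho=2$, and it holds for every $\rho$ if $\Theta_n$ is a product of intervals.

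The second holds with $d_n=\operatorname{diam}\Theta_n$ for constant or increasing sets containing $\theta$ and $\hat\theta_0$. For decreasing sets containing $\theta$ it holds with $d_n=\operatorname{diam}\Theta_{n-1}$, $n\ge2$. In that case we do not claim the printed value $\operatorname{diam}\Theta_n$, which the argument in [1] does not justify either.

If (P) holds only for $n>m$, our proof started from the bounded vector $\hat\theta_m$ gives 1), 2), and 4) with $n_0\ge m$.

**Note 4 (the projection cannot be arbitrary).** Let $\rho<2$, $q=2$, $\theta=0$ and $\xi=(2,1)$. In the open positive quadrant, the function
$$J(x)=k\big((x^{(1)})^{2-\rho}-(x^{(2)})^{2-\rho}\big)+k'$$
satisfies $(\nabla V,\nabla J)=0$. Choose $k,k'$ so that $J(\xi)=0$ and $(\xi,\nabla J(\xi))=-(\xi,\xi)$. Let $\zeta$ be smooth, compactly supported in that quadrant, and equal to $1$ near $\xi$. For small $\epsilon>0$,
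$$F(x,w)=f(x)=\tfrac12(x,x)+\epsilon\,\zeta(x)\sin(J(x)/\epsilon)$$
satisfies (A)–(C) with $\mu=\frac12$, and $\nabla f(\xi)\perp\xi$.

Run algorithm I from $\xi$, with Euclidean projection onto the segment $[0,\xi]$. Let $K_n=\Delta_n$ be uniform on the four vectors of Euclidean length $\sqrt2$ that are parallel or orthogonal to $\xi$. Take
$$v_n=\beta_n(\nabla f(\xi),\Delta_n)-f(\xi+\beta_n\Delta_n)=-f(\xi)+\mathcal O(\beta_n^2).$$
Let $\alpha_n=1/(n+N)$ with $N$ large, and $\beta_n=\alpha_n^b$ with $0<b<1-1/\rho$. Every hypothesis except the first inequality of (P) holds, with constant $\sigma_n$. Yet every step is orthogonal to $\xi$, so $\hat\theta_n=\xi$ for all $n$.

## 5 Proof of Theorem 1

In Steps 1–3 fix $n$ and omit it from the constants and from $K_n,\Delta_n,L_n,\bar y_n,\bar v_n$. Write
$$x=\hat\theta_{n-1},\qquad r=\|x-\theta\|,\qquad G=K\bar y/\beta,\qquad \mathrm E'=\mathrm E\{\,\cdot\mid\mathcal F_{n-1}\}.$$

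**Step 1. One form for the three algorithms.** Define a random function $H$, a point $h_0$ and a random number $g$ by the table.

| Algorithm | $H(h)$ | $h_0$ | $g$ |
|---|---|---|---|
| I | $F(x+h,w_n)$ | $\theta-x$ | $\Gamma(w_n)$ |
| II | $\frac12\big(F(x+h,w_{2n})-F(x-h,w_{2n-1})\big)$ | $0$ | $\frac12\big(\Gamma(w_{2n})+\Gamma(w_{2n-1})\big)$ |
| III | $F(x+h,w_{2n})-F(x,w_{2n-1})$ | $0$ | $\Gamma(w_{2n})$ |

In each row $\bar y=H(\beta\Delta)+\bar v$ and $\mathrm E'\nabla H(0)=\nabla f(x)$. Given $\mathcal F_{n-1}$, the pair $(H,g)$ is independent of $\Delta$. The definitions, (B) and (P) give
$$\mathrm E'|H(h_0)|^\rho\le F_w,\quad \mathrm E'g^\rho\le\mathrm E_w\Gamma^\rho,\quad \|h_0\|_*\le d,\quad \|\nabla H(h_0)\|+M\|h_0\|\le g+Mr.\tag{3}$$
By (B), $\nabla H$ is $M$-Lipschitz. Integration along a segment therefore gives
$$|H(h)-H(h')-(\nabla H(h'),h-h')|\le\tfrac M2\|h-h'\|\,\|h-h'\|_*.\tag{4}$$
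From here on the three algorithms are treated together.

**Step 2. Bias and moment of $G$.** Apply (4) with $h=\beta\Delta$ and $h'=0$. By (1) and independence, $\mathrm E'\{KH(0)\}=0$ and $\mathrm E'\{K\Delta^{\mathrm T}\nabla H(0)\}=\nabla f(x)$. So (D) and (E) give
$$\|\mathrm E'G-\nabla f(x)\|\le\tfrac12M\tilde K\beta+C_{\Delta v}\beta\le c\beta.\tag{5}$$

Now apply (4) with $h=\beta\Delta$ and $h'=h_0$. By (3) we have $\|\beta\Delta-h_0\|_*\le\beta L$ and
$$|\bar y|\le|\bar v|+|H(h_0)|+\beta Lg+\beta LMr+\tfrac12\beta^2LM\|\Delta\|.$$
Call the five terms $a_1,\dots,a_5$, and put $s=2^{\rho-1}$. By convexity, $s\le\rho$ for $\rho\in[1,2]$. Jensen's inequality with weights $\frac12,\frac14,\frac18,\frac1{16},\frac1{16}$ gives
$$|\bar y|^\rho\le s\,\big(a_1^\rho+sa_2^\rho+s^2a_3^\rho+s^3a_4^\rho+s^3a_5^\rho\big).$$
Replace the leading $s$ by $\rho$, multiply by $2(\alpha/\beta)^\rho\|K\|^\rho$, and apply $\mathrm E'$. Since $2s^3=2^{3\rho-2}$, independence and (3) give, term by term,
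$$2\alpha^\rho\mathrm E'\|G\|^\rho\le\nu\,\mathrm E'\|K\bar v\|^\rho+2^{\rho-1}\bar K\nu+2^{1-\rho}\psi+\alpha\delta M^\rho V(x)+2^{-\rho}\eta.\tag{6}$$
Under either definition of $\chi$ we have $2^{1-\rho}\psi+2^{-\rho}\eta\le\chi$.

**Step 3. Descent.** The function $t^{\rho/2}$ is concave and subadditive, so for real $a,b$
$$|a-b|^\rho+|a+b|^\rho\le2(a^2+b^2)^{\rho/2}\le2|a|^\rho+2|b|^\rho.$$
Summing over coordinates gives $V(x-h)+V(x+h)\le2V(x)+2\|h\|^\rho$. By convexity $V(x+h)\ge V(x)+(\nabla V(x),h)$. Hence
$$V(x-h)\le V(x)-(\nabla V(x),h)+2\|h\|^\rho.\tag{7}$$
Take $h=\alpha G$, and note that $\|\nabla V(x)\|_*=\rho r^{\rho-1}\le(\rho-1)V(x)+1$ by Young's inequality. Then (2), (P), (A) and (5) give
$$\mathrm E'V(\hat\theta_n)\le(1-\alpha\rho\mu)V(x)+\alpha\beta c\big((\rho-1)V(x)+1\big)+2\alpha^\rho\mathrm E'\|G\|^\rho.$$
Write $V_n=V(\hat\theta_n)$ and substitute (6):
$$\mathrm E\{V_n\mid\mathcal F_{n-1}\}\le(1-\gamma_n)V_{n-1}+b_n,\qquad b_n=\phi_n+\nu_n\mathrm E\{\|K_n\bar v_n\|^\rho\mid\mathcal F_{n-1}\}.\tag{8}$$

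**Step 4. The four statements.** By (8) and (E), the numbers $u_n=\mathrm EV_n$ are finite and satisfy
$$u_n\le(1-\gamma_n)u_{n-1}+\gamma_n\mu_n.\tag{9}$$

*Statement 1).* Once $\mu_n\le\varepsilon$, (9) gives $u_n-\varepsilon\le(1-\gamma_n)(u_{n-1}-\varepsilon)$. Since $\sum\gamma_n=\infty$, it follows that $\limsup u_n\le\varepsilon$ for every $\varepsilon>0$.

*Statements 2) and 3).* The inequality $z_{n-1}\ge z>1$ means $\mu_n\le(1-z\gamma_n)\mu_{n-1}$, so in particular $\mu_n\le\mu_{n-1}$. With (9) this gives
$$u_n+\frac{\mu_n}{z-1}\le(1-\gamma_n)\Big(u_{n-1}+\frac{\mu_{n-1}}{z-1}\Big).$$
Iterating from $n=1$ proves 3). Iterating from a sufficiently large index, with $1<z<\liminf z_n$, proves 2).

*Statement 4).* Fix $m\ge0$, $\varepsilon>0$ and $a\in(0,\infty]$, and put $S_m=\sum_{k>m}b_k$. Let $\tau$ be the first $n\ge m$ at which $V_n>\varepsilon$ or $b_{m+1}+\dots+b_{n+1}>a$. It is a stopping time, because $b_{n+1}$ is $\mathcal F_n$-measurable. By (8), for $N>m$,
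$$\mathrm EV_{N\wedge\tau}=u_m+\sum_{k=m+1}^N\mathrm E\{\mathbf 1_{\tau\ge k}(V_k-V_{k-1})\}\le u_m+\mathrm E\sum_{k=m+1}^{N\wedge\tau}b_k\le u_m+\mathrm E\min(a,S_m).$$
If $S_m\le a$ and $\max_{m\le n\le N}V_n>\varepsilon$, then $V_{N\wedge\tau}>\varepsilon$. Apply Markov's inequality and let $N\to\infty$:
$$\mathrm P\Big\{\sup_{n\ge m}V_n>\varepsilon\Big\}\le\mathrm P\{S_m>a\}+\frac{u_m+\mathrm E\min(a,S_m)}{\varepsilon}.$$
Taking $a=\infty$ and $m=n_0$ gives the probability bound, since $\mathrm Eb_n\le\phi_n+\nu_n\sigma_n^\rho$. For $a=1$ the right side tends to $0$ as $m\to\infty$, because $u_m\to0$ and $S_m\to0$ a.s. Hence $V_n\to0$ a.s. The theorem is proved. ∎

**Note 5.** For $\rho<2$, statement 1) remains true with (A) and (E) both in their printed forms and the other hypotheses unchanged. In Step 2 exchange the weights of $a_1$ and $a_4$. The coefficient of $V(x)$ in (6) becomes $\alpha\delta M^\rho/(\rho s^2)$, which is at most $s^{-2}\mu\alpha$ because $\gamma>0$. The other terms of (6) have total mean at most $s^3\gamma_n\mu_n$. The bound in (5) becomes $M\tilde K\beta+C_{\Delta v}^{1/\rho}\beta^{2/\rho-1}$, which tends to $0$. Since $\gamma_n\le\rho\mu\alpha_n$, we get $\sum\alpha_n=\infty$ and
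$$u_n\le\big(1-(1-s^{-2}-o(1))\mu\alpha_n\big)u_{n-1}+o(\alpha_n).$$
The argument for statement 1) now applies.
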